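# Cascades and Overexposure in Arbitrary Networks: Exact Budgeted Seeding When Rejections Are Random and Rare

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The budgeted overexposure problem asks for at most $k$ seeds whose cascade maximizes the number of accepting nodes reached minus the number of rejecting nodes reached. It is NP-hard to approximate within any factor, and exact polynomial-time algorithms are known only under strong structural restrictions. Experiments with random criticalities suggest that it becomes easy for good products. We prove an asymptotic form of this phenomenon with no assumption on the network. Suppose that the $n$ nodes reject independently, each with probability at most $(\log n)^{-30}$. We give a deterministic algorithm that always returns an optimal seed set and, with high probability, runs in polynomial time for all budgets simultaneously. For rejection probabilities bounded by any $q\le 1/100$, including constants, the same holds for every budget that is at least the number of accepting clusters with more than $1/(100q)$ nodes. The main step is a percolation argument showing that clusters on the margin of being selected cannot interact in complicated ways.

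## KEYWORDS

Social Networks; Overexposure; Exact Algorithms; Average-Case Analysis; Percolation

## 1 INTRODUCTION

A company hands out a few free samples and lets its customers spread the word. Sooner or later, the word reaches people who dislike the product and say so in public. The company has to decide which communities are worth the critics around them. These decisions are entangled, because a critic who borders two communities complains only once. The entanglement can encode very hard problems if someone is allowed to place every critic by hand. *If the network is arbitrary but tastes are random, does a good enough product make optimal seeding tractable?*

Abebe, Adamic, and Kleinberg (**AAK**) [1] introduced the model behind this question. They solved the unbudgeted problem by a minimum cut. With a budget, they showed that even deciding whether a positive payoff is possible is NP-complete.

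Irfan, Hancock, and Friel (**IHF**) [9] took up the budgeted case. Their exact polynomial-time algorithms require the clusters of accepting nodes to form a star or a bounded-degree tree. For general instances, they gave an integer program and heuristics. In experiments with independent uniform criticalities, they found that the integer program solves quickly and that products of high appeal are much easier to seed well. Those observations are our starting point.

The worst-case literature offers little further help. One special case identified by IHF is to choose $k$ vertices that touch the fewest edges. Its approximation factor of 2 is optimal under the Small Set Expansion conjecture [8], although there is an approximation scheme with running time exponential in $k$ [11]. Randomness alone need not help either. Bennett, Reichman, and Shinkar [5] showed that several NP-hard graph problems remain hard after random deletions from a worst-case graph.

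Our algorithm is related in spirit to core algorithms for knapsack, which fix the items far from a threshold and search over the rest [3]. Such searches have been analyzed for random knapsack instances [4] and random packing programs [7]. Those analyses use independent coefficients. Here, the sizes of the clusters and the interactions among them come from the same random choices, and both can be unbounded.

We also borrow from percolation theory. Comparing a cluster with its boundary through fluctuation estimates goes back to Aizenman, Kesten, and Newman [2]. Our first-moment bound on pivotal nodes adapts the decision-tree argument of O'Donnell and Servedio [12]. Our count of nodes that join three large clusters is in the spirit of Burton and Keane [6]. We prove the versions that we need.

**Our Contributions.** We give an exact algorithm for budgeted overexposure. On every network whose nodes reject independently with probability at most $(\log n)^{-30}$, it runs in polynomial time for all budgets, with high probability (Theorem 3.1). To our knowledge, this is the first exact polynomial-time guarantee that restricts neither the network nor the budget. For small constant rejection probabilities, we obtain the same guarantee when the budget is at least the number of large clusters (Theorem 3.2). We do not settle all budgets at a constant appeal. The results are asymptotic and do not cover the appeals used in the IHF experiments. We have not optimized the exponent 30 or the degree of the polynomial.

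## 2 MODELING OVEREXPOSURE WITH RANDOM CRITICALITIES

Let $G$ be an undirected network with $n$ nodes. The product has appeal $\phi$, and node $v$ has criticality $\theta_v$. The node is *accepting* if $\theta_v\le\phi$ and *rejecting* otherwise. Accepting nodes pass the cascade to all their neighbors, and rejecting nodes stop it. A *configuration* specifies which nodes accept.

A *cluster* is a connected component of the accepting nodes. For a node set $X$, let $\partial X$ be the set of nodes outside $X$ with a neighbor in $X$. It never helps to seed a rejecting node or to seed a cluster twice. A solution is therefore a family $S$ of at most $k$ clusters.

Write $w(S)=\sum_{C\in S}|C|$ and $\partial S=\bigcup_{C\in S}\partial C$. For a set $P$ of nodes whose cost has already been *paid*, define
$$\pi(S\mid P)=w(S)-|\partial S\setminus P|.$$
The payoff to be maximized is $\pi(S)=\pi(S\mid\emptyset)$. Adding a cluster $C$ to $S$ changes the payoff by $\pi(C\mid\partial S)\le|C|$. This change is nondecreasing in $S$, so $\pi$ is supermodular on families of clusters.

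We assume that each node $v$ rejects independently with its own probability $q_v\le q$. The network and the numbers $q_v$ are otherwise arbitrary. Independent uniform criticalities, as in [9], give $q_v=1-\phi$. The algorithm sees $G$, the configuration, and $k$, but not the probabilities.

**Example.** A small $q$ does not make the instance fall apart. Take a large square grid of nodes that always accept. Subdivide each edge by about $1/q$ nodes that reject with probability $q$. A subdivided edge has no rejecting node with probability about $1/e$, and at most one with probability about $2/e$. These values lie on opposite sides of the percolation threshold $1/2$ [10]. Thus every cluster contains few grid nodes, yet shared rejecting neighbors tie the clusters into a giant structure.

**Hardness Insight.** Rarity of rejections is not enough without randomness. Given any instance, add a much longer disjoint path of accepting nodes and one extra seed. Every optimal solution selects the path. Hence, for each fixed $\delta>0$, exact optimization remains NP-hard with at most $n^\delta$ adversarially placed rejecting nodes.

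## 3 ALGORITHMS AND THEIR ANALYSIS

Throughout, logarithms are to base 2, $n$ exceeds a sufficiently large absolute constant, and
$$\ell=\lceil 20\log n\rceil .$$
Every polynomial running time below is bounded by a fixed polynomial in $n$.

**Theorem 3.1.** *There is a deterministic algorithm that solves every instance of budgeted overexposure exactly and has the following property. On every $n$-node network whose nodes reject independently with probabilities at most $(\log n)^{-30}$, with probability at least $1-1/n$ it runs in polynomial time for all budgets $k$.*

We first treat a special range of budgets and then the general case.

### 3.1 Budgets That Cover the Large Clusters

**Theorem 3.2.** *There is a deterministic exact algorithm with the following property. Suppose that the nodes of a network reject independently with probabilities at most $q\le1/100$. With probability at least $1-n^{-2}$, the algorithm runs in polynomial time for every $k$ such that at most $k$ clusters have more than $1/(100q)$ nodes.*

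Let $\Lambda$ be the least positive integer such that at most $k$ clusters have more than $\Lambda$ nodes. Let $F$ be an inclusion-minimal maximizer of $\pi(F)-\Lambda|F|$. It can be computed by the minimum-cut construction of AAK, with cluster weights $\max(|C|-\Lambda,0)$.

**Property 3.1.** *Every optimal solution contains $F$. Every family $U$ disjoint from $F$ satisfies $\pi(U)\le\Lambda|U|$.*

*Proof.* Suppose that an optimal solution $S$ omits $a>0$ clusters of $F$. Supermodularity and minimality give
$$\pi(S\cup F)-\pi(S)\ge\pi(F)-\pi(F\cap S)>\Lambda a.$$
We can make $S\cup F$ feasible by dropping at most $a$ clusters of size at most $\Lambda$. This loses at most $\Lambda a$, contradicting the optimality of $S$. For the second claim, $\pi(U)\le\pi(F\cup U)-\pi(F)\le\Lambda|U|$. □

*Proof. (Thm 3.2)* Select $F$, and call a rejecting node *unpaid* if it lies outside $\partial F$. Consider the components left after deleting the clusters of $F$ and the nodes of $\partial F$. For each component $Q$, we compute the best family of every cardinality, with $\partial F$ paid. A knapsack dynamic program then combines the components. A component without rejecting nodes is a single cluster, so assume that $Q$ contains a rejecting node $z_0$.

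*The search.* Maintain a list $Z$ of rejecting nodes and a family $U$ of clusters, starting with $Z=\{z_0\}$ and $U=\emptyset$. Let $G'$ always denote $G$ with $Z$ and the clusters of $U$ deleted. Process the nodes $z$ of $Z$ in order of discovery, skipping the paid ones. As long as $z$ is adjacent to a connected set of $2\Lambda$ nodes in $G'$, choose such a set $K$ by a fixed breadth-first rule that depends only on $G$, $G'$, and $z$. Then do the following.

- If $K$ contains rejecting nodes, add them to $Z$.
- Otherwise, add the cluster containing $K$ to $U$, and add its boundary to $Z$.

Every cluster of $U$ has at least $2\Lambda$ nodes. It lies outside $F$ because it has an unpaid neighbor. Property 3.1 gives $w(U)\le\Lambda|U|+|Z|\le w(U)/2+|Z|$, so $w(U)\le2|Z|$.

When the search ends, each component of $Q-Z$ is adjacent to an unpaid node of $Z$. It is therefore either a cluster of $U$ or part of a component of $G'$ with fewer than $2\Lambda$ nodes.

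*The enumeration.* Try every $Y\subseteq Z\cap Q$. Separately in each component of $Q-Z$, try every subset $Y'$ of its rejecting nodes. For each $j$, take the $j$ largest clusters of that component whose boundaries lie in $\partial F\cup Y\cup Y'$, and charge $|Y'|$. Combine the components by dynamic programming and charge $|Y|$ once.

The computed value never exceeds the true payoff, and it equals the optimum for the right choices. The algorithm is therefore exact. It is polynomial if $Z$ together with any one component of $Q-Z$ contains fewer than $\ell$ rejecting nodes.

*The probability bound.* Fix $\Lambda\le\min(n,1/(100q))$ and nodes $z_0,y$. View the search as revealing node states. At its end, also reveal the component of $y$ in $G'$ if that component has fewer than $2\Lambda$ nodes. If $m$ rejecting nodes are revealed altogether, then the total number of revealed nodes is at most
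$$2\Lambda m+2m+m+2\Lambda\le7\Lambda m.$$

The search uses unrevealed information only to decide which nodes of $Z$ are paid. These decisions form a string of at most $m$ bits. For each fixed string, every newly revealed node rejects with conditional probability at most $q$. The probability of ending with exactly $m$ rejecting nodes is thus at most
$$2^m\binom{7\Lambda m}{m}q^m\le(14e\Lambda q)^m\le2^{-m}.$$
Summing over $m\ge\ell$ and over $\Lambda,z_0,y$ gives at most $2n^32^{-\ell}\le n^{-2}$. □

### 3.2 General Budgets: A Branching Algorithm

When there are more large clusters than seeds, we must choose among the large clusters. We do so by guessing the value of the least useful seed.

**Property 3.2.** *Let $S^*$ be a nonempty optimal solution. Let $B\in S^*$ minimize $\pi(B\mid\partial(S^*-B))$, and let $\lambda$ be this minimum. Put $P^*=\partial(S^*-B)$. If $P\subseteq P^*$ and $\pi(C\mid P)>\lambda$, then $C\in S^*-B$.*

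*Proof.* We have $\pi(C\mid P^*)>\lambda=\pi(B\mid P^*)$, so $C\ne B$. If $C\notin S^*$, replacing $B$ by $C$ increases the payoff. □

Let $\mu$ be the $(k+1)$-st largest value of $\pi(C)$ over all clusters, or $-n$ if there are at most $k$ clusters. Property 3.2 implies $\lambda\ge\mu$. The algorithm tries every cluster $B$ and every integer $\lambda\in[\mu,n]$. Fix one such pair.

The *closure* $\mathrm{cl}(P)$ is obtained from $P$ by repeatedly adding $\partial C$ whenever $\pi(C\mid P)>\lambda$. By monotonicity, the order does not matter, and $\mathrm{cl}(\mathrm{cl}(P)\cup X)=\mathrm{cl}(P\cup X)$.

Given a family $T$ and a paid set $P$, a *link* is a node outside $P$ that is adjacent to at least two clusters of $T$. Let $d(C)$ be the number of links adjacent to $C$. A cluster is *large* if it has at least $\lambda$ nodes. A *hub* is a link adjacent to at least
$$h=\ell^2+2$$
large clusters, whether or not they belong to $T$.

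**Reduction.** The procedure $\mathrm{Reduce}(T,P)$ has four steps.

1. Replace $P$ by $P'=\mathrm{cl}(P)$.
2. Select every $C\in T$ with $\pi(C\mid P')>\lambda$, and remove it from $T$.
3. While some $C\in T$ has $\pi(C\mid P')+d(C)<\lambda$, discard it and recompute the links.
4. Split the remaining clusters into components connected by links.

Each component, paired with $P'$, is a *state*. Every cluster $C$ of a state $(T,P)$ satisfies
$$\lambda-d(C)\le\pi(C\mid P)\le\lambda. \tag{1}$$
In particular, it is large.

**Branching.** A state $(T,P)$ with at least two clusters has two branches, called *pay* and *refuse*.

- If it has a hub, choose one, say $u$. Paying calls $\mathrm{Reduce}(T,P\cup\{u\})$. Refusing removes from $T$ all clusters adjacent to $u$ except $B$, and then calls Reduce with $P$ unchanged.
- Otherwise, choose $C\in T$ other than $B$. Paying calls $\mathrm{Reduce}(T,P\cup\partial C)$. Refusing calls $\mathrm{Reduce}(T-C,P)$.

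All choices follow a fixed order, and the resulting states are solved recursively.

**Combining Solutions.** Each state returns a table with at most one subfamily of each cardinality. A one-cluster state returns both of its subfamilies.

In a branch, we combine the selected clusters with one entry $S_i$ from each child's table. For each total cardinality, a knapsack dynamic program maximizes $\sum_i\pi(S_i\mid P')$. The parent keeps the better entry from its two branches, as measured by $\pi(\cdot\mid P)$.

The top call applies Reduce to all clusters with $P=\emptyset$ and combines its children in the same way. The algorithm outputs the best feasible family found over all $(B,\lambda)$, or the empty family if that is better.

**Theorem 3.3.** *The branching algorithm returns an optimal solution on every instance.*

*Proof.* Each branch decreases the number of clusters plus the number of links, so the recursion ends. Assume that there is a nonempty optimal solution $S^*$, and take $B,\lambda,P^*$ from Property 3.2.

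Call $(T,P)$ *faithful* if $P\subseteq P^*$ and no node of $\partial T\setminus P$ is adjacent to a cluster of $S^*\setminus T$. The top call is faithful. We show by induction that a faithful call returns an entry of cardinality $|S^*\cap T|$ with value at least $\pi(S^*\cap T\mid P)$. This is clear for one-cluster states.

Follow the pay branch if the chosen hub lies in $P^*$ or the chosen cluster lies in $S^*$. Otherwise, follow the refuse branch, which then removes no member of $S^*$. By Property 3.2, $P'\subseteq P^*$, and all selected clusters belong to $S^*$.

We claim that $P'\setminus P\subseteq\partial(S^*\cap T)$. This is immediate at the top call. At a state, it holds for the nodes paid by the branch, by faithfulness. Since $P=\mathrm{cl}(P)$, any cluster that adds further nodes during the closure is adjacent to a previously added node. That cluster lies in $S^*$, and hence in $T$ by faithfulness. The claim follows by induction along the closure.

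Step 3 never discards a cluster of $S^*$. Indeed, suppose that none has been discarded so far, and let $C\in S^*$ be a remaining cluster. If a node of $\partial C\setminus P'$ is adjacent to another cluster of $S^*$, then that cluster lies in $T$ and was not selected. The node is therefore a link. Consequently,
$$\pi(C\mid P')+d(C)\ge\pi(C\mid\partial(S^*-C))\ge\lambda.$$
The same reasoning shows that every child $(T_i,P')$ is faithful.

Let $A$ be the family selected in Step 2. For any $S_i\subseteq T_i$,
$$\pi\Big(A\cup\bigcup_iS_i\ \Big|\ P\Big)\ge w(A)-|P'\setminus P|+\sum_i\pi(S_i\mid P').$$
Equality holds for $S_i=S^*\cap T_i$, by the claim and because different children share no boundary node outside $P'$. The induction hypothesis completes the proof. □

### 3.3 Regular Configurations

For the rest of Section 3, set $q=\ell^{-28}$. For large $n$, the hypothesis of Theorem 3.1 gives $q_v\le q$ for all $v$. The *weight* of a node set $X$ is $\sum_{x\in X}q_x$.

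A *stretch* is a triple $(C,r,K)$ in which $C$ is a cluster, $r\in C$, and $K$ is either empty or a component of $C-r$. Its *size* is $N=|C\setminus K|+|\partial C\setminus\partial K|$. A configuration is *regular* if every stretch satisfies the following conditions.

- **(R1)** $|\partial C\setminus\partial K|\le\frac14|C\setminus K|+\ell$.
- **(R2)** For every $v\in C\setminus K$, the nodes other than $r,v$ that separate $r$ from $v$ in $C$ have weight at most $\ell^2\sqrt{qN}$.

**Lemma 3.4.** *The configuration is regular with probability at least $1-2n^{-2}$.*

To prove the lemma, we need a tail bound for separating nodes. Let $H$ be a subgraph of $G$ with distinct nodes $u,v$, and condition on $u$ accepting. Write $u\leftrightarrow v$ if a path of accepting nodes in $H$ joins them. In that case, a *pivot* is a node other than $u,v$ that lies on every such path. Otherwise, there are no pivots.

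**Property 3.3.** *Let $1\le N\le n$, $y=\ell\sqrt{qN}$, and $\tau=\Pr(u\leftrightarrow v)$. Let $E_j$ be the event that $u\leftrightarrow v$, the pivots have weight at least $3jy$, and the cluster of $u$ and its boundary in $H$ have at most $N$ nodes together. For every integer $j\ge0$,*
$$\Pr(E_j)\le2^{-j}\tau+jn^je^{-\ell^2/2}.$$

*Proof.* Explore the cluster of $u$ one neighbor at a time, stopping after at most $N$ reveals. Let $\xi_x$ indicate that $x$ rejects, and put
$$Y=\sum_{x\text{ revealed}}(q_x-\xi_x).$$
For $s\ge0$, we have $\mathbb E e^{s(q_x-\xi_x)}\le e^{qs^2/2}$. The exponential supermartingale bound gives $\Pr(Y>y)\le e^{-\ell^2/2}$. Also, $Y\le qN$ always.

Let $f$ indicate $u\leftrightarrow v$, and let $W$ be the weight of the revealed pivots. Whether $x$ is revealed does not depend on the state of $x$. Given all other states, the expectation of $(q_x-\xi_x)f$ is
$$q_x(1-q_x)\big(f|_{x\text{ accepts}}-f|_{x\text{ rejects}}\big)\ge0.$$
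Summing over $x$ yields $\mathbb EW\le\mathbb E[Yf]\le y\tau+qNe^{-\ell^2/2}$. By Markov's inequality,
$$\Pr(W\ge2y)\le\tau/2+ne^{-\ell^2/2}. \tag{2}$$

We now induct on $j$, for all $H,u,v$ at once. The case $j=0$ is trivial. The pivots occur in the same order on every simple accepting path from $u$ to $v$. On $E_j$ with $j\ge1$, let $x$ be the first pivot at which the accumulated weight reaches $2y$. That weight is at most $2y+q\le3y$. Let $K$ be the cluster of $u$ in $H-x$.

For each pair $(K,x)$ that can arise in this way, let $J(K,x)$ be the event that all nodes of $K\cup\{x\}$ accept and all nodes of $\partial K-x$ reject. Given this event, the nodes of $H'=H-K-(\partial K-x)$ other than $x$ keep their original distribution. Moreover, $u\leftrightarrow v$ holds exactly when $x\leftrightarrow v$ in $H'$, and the pivots up to $x$ are then determined by $(K,x)$.

It follows that the events $J(K,x)\cap\{u\leftrightarrow v\}$ are disjoint. Each implies $W\ge2y$, because the exploration reveals only nodes of $K\cup\partial K$ until it reaches $x$, and $|K\cup\partial K|\le N$. Also, $\sum_{K,x}\Pr(J(K,x))\le n$, since these events are disjoint for fixed $x$.

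Given $J(K,x)$, the event $E_j$ implies $E_{j-1}$ for $(H',x,v)$. Hence
$$\Pr(E_j)\le2^{-(j-1)}\Pr(W\ge2y)+n(j-1)n^{j-1}e^{-\ell^2/2}.$$
Substituting (2) finishes the induction. □

*Proof. (Lemma 3.4)* Every stretch is specified by two accepting nodes $r,z$, where $K$ is the cluster of $z$ in $G-r$, or is empty if $z=r$. Fix $r,z$, and condition on $K$ and on $r$ accepting. Exploring from $r$ in $H=G-K-(\partial K-r)$ finds the cluster $C\setminus K$ and the boundary $\partial C\setminus\partial K$.

Since $qe+e^{-1/4}\le1$, the quantity $\exp(\#\text{rejecting}-\#\text{accepting}/4)$ is a supermartingale along this exploration. So (R1) fails with probability at most $e^{-\ell}$.

For fixed $v$ and $N$, apply Property 3.3 with $j=\lfloor\ell/3\rfloor$. It shows that (R2) fails for these values with probability at most $n^{-6}$. A union bound gives $n^2e^{-\ell}+n^4n^{-6}\le2n^{-2}$. □

We record one consequence. If the configuration is regular and $\lambda>2\ell$, then (R1) with $K=\emptyset$ gives
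$$|C|\ge2\lambda\ \Longrightarrow\ \pi(C)>\lambda. \tag{3}$$
Thus a cluster with at least $2\lambda$ nodes belongs to no state, and its boundary lies in $\mathrm{cl}(\emptyset)$.

### 3.4 The Size of the Recursion

A *path* of the recursion is a sequence of states $(T_0,P_0),\dots,(T_g,P_g)$, each with at least two clusters. The first is a child of the top call, and *decision* $i$ leads from state $i$ to its child, state $i+1$. Along a path, the families and their sets of links shrink, and
$$P_i=\mathrm{cl}(X_0\cup\dots\cup X_{i-1}).$$
Here $X_i$ is empty for a refusal, a single hub for a *hub payment*, and $\partial C_i$ for a *cluster payment* on a cluster $C_i$.

Put $t_0=\lceil\ell/\log\ell\rceil$ and $t_1=\ell^2$. Then $n^{20}\le\ell^{t_0}\le n^{O(1)}$. A path is *bad* if at least one of the following holds:

- (a) it contains at least $t_0$ decisions on hubs;
- (b) it contains at least $t_0$ cluster payments;
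- (c) its last state has no hub and has more than $ht_0$ clusters.

**Theorem 3.5.** *Fix $\lambda>2\ell$, and let the nodes reject independently with probabilities at most $\ell^{-28}$. The probability that the configuration is regular and has a bad path for some $B$ is at most $n^{-18}$.*

The idea is to turn links into accepting nodes. Each conversion makes the configuration much more likely, and (1) leaves few ways to undo it. A large $d(C)$ weakens (1), but it also gives us more links to choose from. Condition (R2) makes these two effects cancel.

**The Merging Process.** This process is used only in the analysis. For each regular configuration $\omega$ with a bad path, fix a shortest one. It has at most $2t_0$ payments. Also fix a node $o$ in a cluster of $T_g$.

We convert rejecting nodes $r_1,r_2,\dots$ into accepting nodes, one per *step*. Let $\omega_j$ be the configuration after step $j$, and let $M_j$ be the cluster of $o$ in $\omega_j$. A cluster of $\omega$ is *absorbed* once it lies in $M_j$. States, links, and hubs always refer to $\omega$.

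The process runs through *stages* $i=g,g-1,\dots,0$. In stage $i$, a *frontier link* is a link of $(T_i,P_i)$ adjacent to both an absorbed and an unabsorbed cluster of $T_i$. While there is a frontier link, we convert one chosen uniformly at random. Since $T_i$ is connected by links, the stage ends with all of $T_i$ absorbed.

After stage 0, we convert in a fixed order each remaining hub on which the path made a decision. The whole process is cut off if it reaches $t_1$ steps. We call an outcome a *run* and denote its length by $t$.

A step in stage $i$ is *simple* if it absorbs exactly one cluster of $T_i$, and *multiple* otherwise. The steps after stage 0 are *final*. Every converted node is adjacent to a previously absorbed large cluster and lies outside $P_0=\mathrm{cl}(\emptyset)$. By (3), we obtain the following fact.

> **(A)** The components of $M_j-\{r_1,\dots,r_j\}$ are the absorbed clusters. Each has fewer than $2\lambda$ nodes.

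For a simple step $j$ that absorbs $C\in T_i$, let $D_j$ be the least power of two that is at least $d(C)$, with $d$ measured in state $i$. For all other steps, let $D_j=1$.

**Lemma 3.6.** *Every run has $t\ge t_0$. Given $\omega$, its probability is at most $2^t\sqrt n\prod_{j=1}^tD_j^{-1/2}$.*

*Proof.* For the first claim, we may assume $t<t_1$. In case (a), the hubs are distinct, since a decision on a hub stops it from being a link. All of them are converted.

In case (b), a paid cluster $C_i$ has $\partial C_i\subseteq P_{i+1}$. It therefore belongs to no later state of the path and is adjacent to no link of such a state. So it is absorbed during stage $i$, and that stage has at least one step.

In case (c), each step of stage $g$ absorbs fewer than $h$ large clusters, so that stage has at least $t_0$ steps.

For the second claim, let $f_j$ be the number of choices at step $j$. Set $f_j=1$ for final steps and $f_{t+1}=n$. If a simple step $j$ absorbs $C$, then each link of $C$ is a frontier link just before or just after that step. Hence $d(C)\le f_j+f_{j+1}$. It follows that $D_j\le4f_jf_{j+1}$ for every step. Multiplying gives
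$$\prod_{j=1}^t\sqrt{D_j}\le2^t\sqrt n\prod_{j=1}^tf_j.$$
The run has probability $\prod_{j\le t}1/f_j$. □

**Recording a Run.** To use (1) when undoing a step, we need the paid set of its stage. A short record will be enough to recover it.

The *record* of a run contains $o$, the length $t$, and the type and value $D_j$ of each step. For each payment $i$, it also contains the kind of payment and the number $e_i$ of steps taken in stages greater than $i$. Finally, it identifies each payment as follows.

- If $t=t_1$, it names the hub or a node of $C_i$.
- If $t<t_1$, it names the index $j'>e_i$ of the step that converts the hub or absorbs $C_i$. For a cluster payment, it also gives the rank of $C_i$ among the large clusters of $\omega_{j'-1}$ adjacent to $r_{j'}$, ordered by least node.

**Lemma 3.7.** *There are at most $n(4\ell^5)^t$ records of length $t$. The record, $\omega_t$, and $r_{j+1},\dots,r_t$ together determine $M_j$. If step $j$ is not final, they also determine the paid set of its stage.*

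*Proof.* There are $n$ choices of $o$. Each step has at most $3\ell$ choices of type and $D_j$.

If $t=t_1$, the payments have at most $(2n(t_1+1)+1)^{2t_0}\le n^{4t_0}\le2^{t_1}$ descriptions.

Suppose that $t<t_1$. A cluster payment occurs only at a state without hubs. So its node $r_{j'}$ is adjacent to fewer than $h$ large clusters of $\omega$, and its rank is at most $h$. Distinct payments name distinct steps: cluster payments name non-hub steps in different stages, and hub payments name different hubs. Attaching each payment to the step that it names gives at most $1+(h+1)t_1$ possibilities per step. The stated count follows in both cases.

The given data determine $\omega_j,\dots,\omega_t$, and hence $M_j$. Suppose that step $j$ belongs to stage $i'$. A payment $i$ has $i<i'$ exactly when $j\le e_i$. For each such payment, we can recover $X_i$. If $t<t_1$, this is because $j'>e_i\ge j$. If $t=t_1$, it is because the hub is named, or because $C_i$ is still a cluster of $\omega_j$.

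It remains to take the closure. A cluster with $\pi(C\mid P_{i'})>\lambda$ has its boundary in $P_{i'}$, whereas $r_1,\dots,r_j$ lie outside $P_{i'}$. By (1), it is not the cluster of $o$ either. So it is unabsorbed. We can therefore compute $P_{i'}$ using only the clusters of $\omega_j$ other than $M_j$, all of which are clusters of $\omega$. □

**Undoing a Step.** The next lemma is the heart of the argument.

**Lemma 3.8.** *Fix a record, $\omega_t$, and $r_{j+1},\dots,r_t$. Let $R$ be the set of values of $r_j$ over all configurations and runs consistent with these data. Then*
$$\sum_{r\in R}q_r\le\ell^7\sqrt{qD_j}.$$

*Proof.* Write $M=M_j$. Assume that $R$ is nonempty, and choose one consistent run as a reference. Let $Z$ be the set of its first $j$ converted nodes. Call the components of $M-Z$ *cells*. By (A), each cell has fewer than $2\lambda$ nodes. The weight of $Z$ is at most $t_1q$, so we focus on $R\setminus Z$.

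*Final steps.* Each $r\in R$ is adjacent to at least $h=t_1+2$ disjoint connected subsets of $M$, each of size at least $\lambda$. Two of them avoid $Z$. If $r\notin Z$, these two lie in one cell, which is impossible. Hence $R\subseteq Z$.

*Dividing the other candidates into classes.* Now let the step be simple or multiple. For each $r\in R\setminus Z$, choose a consistent run with $r_j=r$. Let $C_r$ be a cluster of the current state that this run absorbs at step $j$. Then $\lambda\le|C_r|<2\lambda$, and $C_r$ is a component of $M-r$ that does not contain $o$.

If $C_r$ meets $Z$, assign $r$ to a node of $C_r\cap Z$. Otherwise, $C_r\cup\{r\}$ lies in a cell $\Gamma$, and we assign $r$ to $\Gamma$.

We claim that at most $j(j+1)$ cells are used. In the run chosen for $r$, let $C^-$ be a previously absorbed large cluster adjacent to $r$. The connected set $C_r\cup\{r\}\cup C^-$ has more than $2\lambda$ nodes, so it does not fit in $\Gamma$. Therefore $\Gamma$ is adjacent to some $z\in Z\cap C^-$.

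Consider the cells of size at least $\lambda$ adjacent to this $z$. At most $j$ of them contain one of the first $j$ converted nodes of the chosen run. All the others lie inside $C^-$, which has room for only one. Thus $\Gamma$ is among the at most $j+1$ such cells at $z$. There are at most $j$ choices of $z$, which proves the claim.

We have divided $R\setminus Z$ into at most $j(j+2)\le2\ell^4$ classes. Within a class, the sets $C_r$ intersect pairwise. They either share a node of $Z$ or each fill more than half of the same cell.

*Each class is a chain.* Let $r\ne r'$ be in the same class. If $r'\notin C_r$, then $C_r\cup\{r\}$ is connected in $M-r'$ and meets $C_{r'}$, so it lies inside $C_{r'}$. The symmetric statement also holds.

The remaining possibility is that $r'\in C_r$ and $r\in C_{r'}$. Then $M\setminus C_r$ is a connected set that avoids $r'$ and contains both $r$ and $o$. This would put $o$ in $C_{r'}$, a contradiction. We can therefore list the class as $x_1,\dots,x_m$ with
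$$C_{x_a}\cup\{x_a\}\subseteq C_{x_b}\qquad\text{for }a<b.$$

*Multiple steps.* In this case, $M-x_1$ has a second component $\widetilde C$ of size at least $\lambda$ that avoids $o$. Suppose that $m\ge2$. Since $x_2$ separates $x_1$ from $o$, it lies outside $\widetilde C$. Hence $C_{x_2}$ contains both $C_{x_1}$ and $\widetilde C$, contradicting $|C_{x_2}|<2\lambda$. So each class has one member and weight at most $q$.

*Simple steps.* A class with $m\le3$ has weight at most $3q$. Otherwise, put $K=C_{x_1}$ and $C=C_{x_m}$. By Lemma 3.7, all consistent runs have the same paid set $P$ at this step. By (1), both $\pi(K\mid P)$ and $\pi(C\mid P)$ lie in $[\lambda-D_j,\lambda]$. These two values depend only on the node sets and on $P$.

The triple $(C,x_1,K)$ is a stretch of the regular configuration chosen for $x_m$. Condition (R1) gives
$$D_j\ge\pi(C\mid P)-\pi(K\mid P)\ge|C\setminus K|-|\partial C\setminus\partial K|\ge\tfrac34|C\setminus K|-\ell.$$
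Using (R1) once more, the size of the stretch is at most $3(D_j+\ell)\le6\ell D_j$.

Each of $x_2,\dots,x_{m-2}$ separates $x_1$ from $x_{m-1}$ in $C$. By (R2), the class has weight at most
$$3q+\ell^2\sqrt{6\ell qD_j}\le3\ell^{5/2}\sqrt{qD_j}.$$

In all cases, $R$ has weight at most $t_1q+6\ell^{13/2}\sqrt{qD_j}\le\ell^7\sqrt{qD_j}$. □

*Proof. (Thm 3.5)* The probability in question equals
$$\sum_\omega\ \sum_{\text{runs}}\Pr(\omega)\Pr(\text{run}\mid\omega),$$
where $\omega$ ranges over the regular configurations with a bad path. Each term is determined by $\omega_t$ and $r_1,\dots,r_t$. By independence,
$$\Pr(\omega)=\Pr(\omega_t)\prod_{j=1}^t\frac{q_{r_j}}{1-q_{r_j}}\le\Pr(\omega_t)\prod_{j=1}^t2q_{r_j}.$$

Fix the record and $\omega_t$. Bound the probability of the run by Lemma 3.6. Then sum over $r_1$, over $r_2$, and so on, applying Lemma 3.8 each time. The factors $\sqrt{D_j}$ cancel, and the total is at most
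$$\Pr(\omega_t)\,\sqrt n\,\big(4\ell^7\sqrt q\big)^t.$$

Now sum over $\omega_t$, over the records counted in Lemma 3.7, and over $t\ge t_0$. Since $q=\ell^{-28}$, we obtain at most
$$n^{3/2}\sum_{t\ge t_0}\big(16\ell^{12}\sqrt q\big)^t\le n^{3/2}\sum_{t\ge t_0}\ell^{-t}\le2n^{3/2}\ell^{-t_0}\le n^{-18}.\qquad\square$$

### 3.5 All Budgets

*Proof. (Thm 3.1)* Interleave the algorithms of Sections 3.1 and 3.2, and return the first answer. Both algorithms are always exact.

With probability at least $1-n^{-2}-2n^{-2}-n\cdot n^{-18}\ge1-1/n$, all of the following hold:

- the conclusion of Theorem 3.2 holds for $q=\ell^{-28}$;
- the configuration is regular;
- there is no bad path for any $B$ and any integer $\lambda\in(2\ell,n]$.

None of these events depends on $k$. Assume them, and fix any budget. If at most $k$ clusters have more than $1/(100q)$ nodes, the first algorithm runs in polynomial time.

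Otherwise, (R1) gives $\mu\ge3/(400q)-\ell>2\ell$. The branching algorithm then tries only values of $\lambda$ with no bad path. Fix $B$ and $\lambda$, and consider any path. It makes fewer than $t_0$ decisions on hubs. Once it reaches a state without hubs, all later states also have none, and at most $ht_0$ clusters remain. Every later decision removes a cluster, and fewer than $t_0$ of these decisions are payments.

The decisions of a path thus form a binary string of length less than $\ell^3$ with at most $2t_0$ payments. This string and one cluster of the last state determine the path. The number of states with at least two clusters is therefore at most
$$n\cdot\ell^3\cdot(\ell^3)^{2t_0}=n^{O(1)}.$$
Each state has at most $2n$ children and needs polynomial work of its own. There are $O(n^2)$ pairs $(B,\lambda)$, so the total running time is polynomial. □

## 4 CONCLUSION

Budgeted overexposure admits no multiplicative approximation in the worst case unless P = NP. We have shown that it can be solved exactly in polynomial time, with high probability, on every network and for every budget, when nodes reject independently with probability at most $(\log n)^{-30}$. The clusters may still form a large and tangled structure. The proof shows that those close to the selection threshold do not.

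The main open question is whether a fixed appeal $\phi<1$ suffices for all budgets. For $\phi\ge0.99$ and uniform criticalities, Theorem 3.2 leaves only the budgets smaller than the number of clusters with more than $1/(100(1-\phi))$ nodes. Our merging argument loses a polylogarithmic factor at each step, and it would have to lose only a constant to reach those budgets.
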